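\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Co-Separable Nonnegative Matrix Factorization\\ without Identity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Co-separable nonnegative matrix factorization (CoS-NMF) writes $M=P_1SP_2$, where $S$ is an $r_1\times r_2$ submatrix of $M$ and the nonnegative factors $P_1,P_2$ contain prescribed identity blocks. Pan and Ng characterized these matrices and proved uniqueness for exact data with $\rank(M)=r_1=r_2$. We remove the identity constraints and the rank assumption, and we allow noise. Unless $M$ has a zero block of a special kind, it is co-$(r_1,r_2)$-separable as soon as $M=XMY$ for some nonnegative $X,Y$ of ranks at most $r_1,r_2$. Its minimal core is then unique even when the outer factors are arbitrary nonnegative matrices. Two zero entries can destroy these conclusions. For noisy data, we prove that any approximation $M\approx P_1SP_2$ with stochastic factors and entrywise error $\epsilon$ can be replaced by a co-separable one with the same core and error $O(r^9\epsilon)$, where $r=\max\{r_1,r_2\}$. This bound is independent of the size, rank and conditioning of $M$, and a factor $r-1$ is unavoidable. Stable recovery of the core follows.
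\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) expresses the columns of $M\in\R^{m\times n}_+$ as nonnegative combinations of a few nonnegative vectors. The problem becomes tractable when these vectors can be taken among the columns of $M$, a condition called separability \cite{AGKM}. Pan and Ng \cite{PN} introduced a two-sided version. They call $M$ co-$(r_1,r_2)$-separable if there are index sets $\K_1,\K_2$ of sizes $r_1,r_2$ such that
\begin{equation}\label{free}
M=P_1\,M(\K_1,\K_2)\,P_2,\qquad P_1\geq0,\quad P_2\geq0,
\end{equation}
and
\begin{equation}\label{id}
P_1(\K_1,:)=I_{r_1},\qquad P_2(:,\K_2)=I_{r_2}.
\end{equation}
The submatrix $M(\K_1,\K_2)$ is the core. They show that this is equivalent to $M=XMY$ for idempotent matrices $X,Y$ of a prescribed block form, and also to the separability of both $M$ and $M^T$ \cite[Properties 2 and 3]{PN}. If $\rank(M)=r_1=r_2$, the decomposition is unique up to permutation and scaling \cite[Property 9]{PN}.

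These results depend on \eqref{id}, which lets one read off two one-sided factorizations from \eqref{free}. However, Algorithm 3 of \cite{PN} and the quality measure used there optimize over all nonnegative $P_1,P_2$. In that larger class, a distortion made by one factor might be undone by the other, so a good fit need not say anything about the selected rows and columns. Guarantees under noise are left open in \cite{PN}. To treat both points, we use the following notions.

\begin{defn}
A factorization \eqref{free} is a \emph{free decomposition}. It is a \emph{CoS decomposition} if \eqref{id} also holds. A pair $(P_1,P_2)$ of nonnegative matrices is \emph{stochastic} if the rows of $P_1$ and the columns of $P_2$ sum to one.
\end{defn}

\begin{defn}
Nonempty index sets $I,J$ form a \emph{critical zero block} of $M$ if
\[
M(I,J)=0\quad\text{and}\quad\rank M(I,:)+\rank M(:,J)=\rank M .
\]
\end{defn}

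A critical zero block has $|I||J|\geq|I|+|J|-1\geq\rank(M)-1$ entries. Thus positive matrices have none, and neither do matrices with at most $\rank(M)-2$ zeros.

We have two main results. The first (Properties \ref{p:char} and \ref{p:unique}) extends the characterization and the uniqueness theorem of \cite{PN} to free decompositions, of any rank, provided that there is no critical zero block or that the factors are stochastic. The second (Property \ref{p:stable}) is a version for noisy data. For stochastic factors, imposing \eqref{id} increases the largest entrywise error by a factor at most polynomial in the size of the core, for every matrix and every choice of $\K_1,\K_2$.

\subsection{Related Problems}

The closest work after \cite{PN} is that of Chen, Huang and Wei \cite{CHW}, who carry the characterizations over to tensors and keep the identity constraints. Satoh and Tokuda \cite[Appendix A]{ST} prove identifiability of tri-factorizations within a class of separable factors. Saha, Barbarino and Gillis \cite{SBG} allow sufficiently scattered factors, under rank conditions on the core, and single out the solution by minimizing a volume. Wang and Yuan \cite[Corollary 3]{WY} obtain uniqueness among all nonnegative factorizations of the same size when the core is diagonal. Here the core is arbitrary and the competing factors need not be sparse.

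Robustness of one-sided separable NMF is well developed; see \cite{AGKM,GL,PLNG}. These results can be applied to $M$ and $M^T$ separately. They do not describe the near-optimal solutions of the coupled problem \eqref{free}. Property \ref{p:stable} supplies that link.

The equation $M=XMY$ also belongs to the study of Green's relations. For nonnegative matrices, see \cite{HMP} and the papers of Tam and Yang listed in \cite{GM}; special cases of Section 2 may be implicit in that literature. The recurrence step in Property \ref{p:char} is the classical argument that compact semigroups are stable \cite{KW}. What we add there is a criterion for compactness (Property \ref{p:bounded}). A similar contrast between matrices with and without zeros is known over the tropical semiring \cite{JK}. Quantitative questions of the same flavor as Property \ref{p:stable}, for finite metric spaces in place of polytopes, are studied in \cite{KZ}.

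\subsection{The Outline}

Section 2 treats exact data. It gives the characterization, shows that critical zero blocks cannot be ignored, and proves uniqueness.

Section 3 proves an inequality for approximate orbits of a stochastic matrix, with no assumption on its spectral gap.

Section 4 applies this inequality to noisy data. It gives the stable characterization, a version for unnormalized factors, stable uniqueness, and a lower bound.

Throughout, $\|\cdot\|$ is the largest modulus of an entry, $\max h$ is the largest entry of a vector $h$, $\one$ is the vector of ones, and $e_i$ is a unit vector. A monomial matrix is a permutation matrix times a positive diagonal matrix.

\section{Properties of Free Decompositions}

In this section $M\in\R_+^{m\times n}$ has rank $d$ and no zero row or column. Its rows and its columns generate two pointed cones, with $\rho_1$ and $\rho_2$ extreme rays respectively. Fix sets $\K_1^*$ and $\K_2^*$ that index one row and one column on each extreme ray.

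Suppose that the rows in $\K_1$ and the columns in $\K_2$ generate these cones. Then $M=P_1M(\K_1,:)=M(:,\K_2)P_2$ for nonnegative factors satisfying \eqref{id}, and substitution gives \eqref{free}. Hence, as in \cite[Property 3]{PN}, $M$ is co-$(r_1,r_2)$-separable whenever $\rho_1\le r_1\le m$ and $\rho_2\le r_2\le n$.

We first bound the solutions of $M=XMY$.

\begin{property}[Boundedness]\label{p:bounded}
If $M$ has no critical zero block, there is a constant $C_M$ such that $\|X\|\,\|Y\|\le C_M$ for all nonnegative $X,Y$ with $M=XMY$.
\end{property}

\begin{proof}
Let $x=X^T\one$ and $y=Y\one$, so that $x^TMy=\one^TM\one$. Let $\beta$ be $\one^TM\one$ divided by the smallest positive entry of $M$. Then
\begin{equation}\label{beta}
x_iy_j\le\beta\quad\text{whenever }M(i,j)>0 .
\end{equation}
Take a $d\times d$ minor $\det M(I_0,J_0)$ of largest modulus. By the Cauchy--Binet formula,
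\[
\det M(I_0,J_0)=\sum_{I,J}\det X(I_0,I)\,\det M(I,J)\,\det Y(J,J_0).
\]
So for some nonsingular $d\times d$ submatrix $M(I,J)$,
\[
\prod_{i\in I}x_i\prod_{j\in J}y_j\ \geq\ |\det X(I_0,I)\det Y(J,J_0)|\ \geq\ c_0:=\tbinom md^{-1}\tbinom nd^{-1}.
\]
List $I=\{i_1,\dots,i_d\}$ in decreasing order of $x_i$, and $J=\{j_1,\dots,j_d\}$ in decreasing order of $y_j$. For $1\le a<d$, the rows $i_1,\dots,i_a$ of $M$ are independent, and so are the columns $j_1,\dots,j_{d-a}$. Their intersection is nonzero, since otherwise it would be a critical zero block. Thus \eqref{beta} gives $x_{i_a}y_{j_{d-a}}\le\beta$. Multiplying over $a$, we obtain $x_{i_d}y_{j_d}\geq c_0\beta^{1-d}$.

The rows in $I$ span the row space, so every column of $M$ has a positive entry in one of them. Therefore $y_j\le\beta/x_{i_d}$ for all $j$. Likewise $x_i\le\beta/y_{j_d}$ for all $i$. We may take $C_M=\beta^{d+1}/c_0$.
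\end{proof}

The next property covers three situations. The matrices of \cite[Property 2]{PN} fall under (c).

\begin{property}[Equivalent Characterization]\label{p:char}
Let $M=XMY$ with $X,Y\geq0$, and assume one of the following:
\begin{enumerate}
\item[(a)] $M$ has no critical zero block;
\item[(b)] the pair $(X,Y)$ is stochastic;
\item[(c)] $X^2=X$ and $Y^2=Y$.
\end{enumerate}
Then there are an integer $L\geq1$ and a number $c>0$ such that
\begin{equation}\label{power}
X^LM=c^{-1}M,\qquad MY^L=cM .
\end{equation}
Moreover, $\rank X\geq\rho_1$ and $\rank Y\geq\rho_2$.

In particular, for $r_1\le m$ and $r_2\le n$, a matrix without a critical zero block is co-$(r_1,r_2)$-separable if and only if $M=XMY$ for some nonnegative $X,Y$ of ranks at most $r_1,r_2$.
\end{property}

\begin{proof}
Since $M=X^kMY^k$, the products $\|X^k\|\,\|Y^k\|$ are bounded. This is Property \ref{p:bounded} in case (a), and it is clear in the other cases.

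Write $M=UV$ with inner dimension $d$. Then $M=(XU)(VY)$ is another rank factorization, so $XU=UT^{-1}$ and $VY=TV$ for an invertible $T$. Put $t=|\det T|^{1/d}$ and $T_0=T/t$. From $T^k=VY^kV^\dagger$ and $T^{-k}=U^\dagger X^kU$, the products of spectral norms $\|T_0^k\|_2\|T_0^{-k}\|_2$ are bounded. Both factors are at least one, so both are bounded. Hence $T_0$ is diagonalizable with eigenvalues of modulus one, and $T_0^{-1}$ is a limit of positive powers of $T_0$.

As $VY=TV$, the map $T_0$ sends the cone generated by the columns of $V$ into itself. This cone is closed, so $T_0^{-1}$ does the same. Thus $T_0$ permutes the extreme rays, and some power $T_0^L$ fixes each of them. It acts on each by a positive scalar of modulus one. The rays span $\R^d$, so $T_0^L=I_d$. This proves \eqref{power} with $c=t^L$.

For $j\in\K_2^*$, the equation $MY^L=cM$ shows that $Y^L(:,j)$ is nonzero and is supported on indices of columns lying on the ray of $M(:,j)$. These $\rho_2$ supports are disjoint. Hence $\rank Y\geq\rank Y^L\geq\rho_2$, and similarly $\rank X\geq\rho_1$. This proves the ``if'' part of the last assertion. For the converse, pad the factors in \eqref{free} with zeros.
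\end{proof}

Without (a)--(c), the conclusion can fail by an arbitrarily large amount.

\begin{example}\label{ex:zeros}
Take $0<s_1<\dots<s_N<1$ and
\[
G=\begin{pmatrix}1&1&1\\0&1&0\\0&0&1\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}1&0&0\\0&2&1\\0&1&2\end{pmatrix}.
\]
Form $U$ by appending to $G$ the rows $(1,s_k,(1-s_k)^2)$, and form $V$ by appending to $G$ the columns $(s_k^2,s_k,1-s_k)^T$. The matrix $M=U\Lambda V$ has rank three. Its only zeros are $M(2,1)$ and $M(3,1)$, and they form a critical block.

The functional $u\mapsto(s_k^2-1)u_1+2(1-s_k)u_2+u_3$ vanishes on the $k$th appended row of $U$ and is positive on all other rows. The functional $v\mapsto v_1-2s_kv_2+s_k^2(v_2+v_3)$ does the same for the columns of $V$. Hence $\rho_1,\rho_2\geq N$, and the core of any CoS decomposition has at least $N$ rows and $N$ columns.

Now let $D=\diag(t,1,1)$, $P_1=UDG^{-1}$ and $P_2=G^{-1}D^{-1}V$. A row $u$ of $U$ becomes $(tu_1,u_2-tu_1,u_3-tu_1)$, and a column $v$ of $V$ becomes $(v_1/t-v_2-v_3,v_2,v_3)^T$. So $P_1,P_2\geq0$ for small $t>0$. Since $M(1{:}3,1{:}3)=G\Lambda G$ and $D$ commutes with $\Lambda$, we have the free decomposition $M=P_1M(1{:}3,1{:}3)P_2$.
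\end{example}

\subsection{Uniqueness of Free Decompositions}

We allow the core to be any nonnegative compression $Q_1MQ_2$ of $M$. Submatrices correspond to selection matrices $Q_1,Q_2$. A face of a cone is simplicial if its extreme rays are linearly independent.

\begin{property}[Uniqueness]\label{p:unique}
Consider the decompositions $M=P_1SP_2$ with $S=Q_1MQ_2\in\R^{r_1\times r_2}$, where $P_1,P_2,Q_1,Q_2\geq0$ and one of (a)--(c) holds for $X=P_1Q_1$, $Y=Q_2P_2$.
\begin{enumerate}
\item[(i)] The rows of $Q_1M$ and the columns of $MQ_2$ generate the row and column cones of $M$. Thus $r_1\geq\rho_1$ and $r_2\geq\rho_2$. If $Q_1,Q_2$ select $\K_1,\K_2$, then $M$ has a CoS decomposition with these same sets.
\item[(ii)] If $(r_1,r_2)=(\rho_1,\rho_2)$, there are monomial matrices $D_1,D_2$ for which $(P_1D_1,\,D_1^{-1}SD_2^{-1},\,D_2P_2)$ is a CoS decomposition with index sets $\K_1^*,\K_2^*$. In particular, $S$ is unique up to permutation and scaling.
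\item[(iii)] The whole triple of size $(\rho_1,\rho_2)$ is unique up to permutation and scaling if and only if every row and every column of $M$ lies in a simplicial face of the respective cone. This holds when $\rho_1=\rho_2=d$.
\end{enumerate}
\end{property}

\begin{proof}
We argue for columns, the case of rows being symmetric. By \eqref{power}, $M=c^{-1}(MQ_2)P_2Y^{L-1}$, which gives (i).

For (ii), we have
\[
P_1S=XMQ_2=c^{-1}XMY^LQ_2=c^{-1}MY^{L-1}Q_2 .
\]
So the $\rho_2$ columns of $P_1S$ lie in the column cone. They generate it because $M=(P_1S)P_2$. Hence $P_1S=M(:,\K_2^*)D_2$ for a monomial $D_2$, and $M=M(:,\K_2^*)D_2P_2$. Extremality forces $(D_2P_2)(:,\K_2^*)=I_{\rho_2}$. Similarly $(P_1D_1)(\K_1^*,:)=I_{\rho_1}$. Restricting $M=P_1SP_2$ to $\K_1^*\times\K_2^*$ now gives $M(\K_1^*,\K_2^*)=D_1^{-1}SD_2^{-1}$.

It follows that the triples, up to permutation and scaling, correspond bijectively to the nonnegative solutions $(Z_1,Z_2)$ of $M=Z_1M(\K_1^*,:)=M(:,\K_2^*)Z_2$. The rest is standard. A representation of a point of the cone uses only the extreme rays of its minimal face, and some representation gives positive weight to all of them. It is therefore unique exactly when these rays are independent. This proves (iii).
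\end{proof}

Case (c) of Property \ref{p:unique} contains \cite[Property 9]{PN}. Cases (a) and (b) show that no new minimal solutions appear when \eqref{id} is dropped.

\section{Properties of Stochastic Matrices}

The proof of Property \ref{p:char} passes to a power $L$, which multiplies any error by $L$. Even a permutation of $r$ objects can have order superpolynomial in $r$. To get a polynomial bound, we assign a separate period to each state of a Markov chain and never wait for a common multiple. In this section $A$ is an $r\times r$ row-stochastic matrix.

We use two classical inequalities. Let $\Phi(z)=\sum_k\Phi_kz^k$ be a quotient of polynomials of degree at most $q$, with no pole in the closed unit disc. Hardy's inequality \cite[Section 3.6]{Duren} applied to $\Phi'$, followed by Spijker's lemma \cite{Spijker}, gives
\begin{equation}\label{HS}
\sum_{k\geq1}|\Phi_k|\ \le\ \frac12\int_0^{2\pi}|\Phi'(\ee^{\ii\alpha})|\,d\alpha\ \le\ \pi q\max_{|z|=1}|\Phi(z)| .
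\end{equation}

The first step is an approximate form of the invariant polygon argument of Dmitriev and Dynkin \cite{DD}.

\begin{property}[Rotation of a Polygon]\label{p:polygon}
Let $Q$ be the convex hull of at most $r$ points of the closed unit disc, with $1\in Q$. Let $w=\ee^{\ii\theta}$ with $|\theta|\le1/(4r)$. If every point of $Q$ is within distance $\delta$ of $wQ$, then $|1-w|\le26r\delta$.
\end{property}

\begin{proof}
By conjugation we may assume $\theta>0$. We may also assume $\delta\le\theta/(8\pi)$, since otherwise $|1-w|\le\theta<26\delta$. Let $s(\alpha)=\max_{q\in Q}\re(\ee^{-\ii\alpha}q)$ and $D(\alpha)=s(\alpha)-s(\alpha-\theta)$. The hypothesis gives $D\le\delta$. As $D$ has mean zero, $\int_0^{2\pi}|D|\le4\pi\delta$.

We have $s(-k\theta)\geq1-k\delta\geq3/4$ for integers $0\le k\le2\pi/\theta$, and $s$ is $1$-Lipschitz. Thus $s\geq1/2$ everywhere. So $Q$ is a polygon whose vertices $q_l$ have modulus at least $1/2$ and whose exterior angles $\gamma_l<\pi$ sum to $2\pi$.

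The vertex $q_l$ attains both $s(\alpha)$ and $s(\alpha-\theta)$ on an interval of length $(\gamma_l-\theta)_+$, where $D(\alpha)=\re(\ee^{-\ii\alpha}(1-w)q_l)$. The integral of $|\cos|$ over an interval of length $\lambda\le\pi$ is at least $4\sin^2(\lambda/4)\geq\lambda^2/\pi^2$. By the Cauchy--Schwarz inequality,
\[
4\pi\delta\geq\frac{|1-w|}{2\pi^2}\sum_l(\gamma_l-\theta)_+^2\geq\frac{|1-w|}{2\pi^2}\cdot\frac{(2\pi-1/4)^2}{r}\geq\frac{|1-w|}{r}.\qedhere
\]
\end{proof}

\begin{property}[Bounded Variation]\label{p:var}
For each state $i$ there is $p_i\in\{1,\dots,r\}$ such that, for every $j$,
\[
\sum_{k\geq0}\big|A^{k+p_i}(j,i)-A^k(j,i)\big|\le600r^3 .
\]
\end{property}

\begin{proof}
It suffices to treat positive $A$. The general case follows by approximation, passing to a subsequence on which $p_i$ is constant, and Fatou's lemma.

Run the Markov chain $\xi_0=i,\xi_1,\dots$ with transition matrix $A$. Let $b\le r$ be the first time at which a state is repeated, and define $\ell\geq1$ by $\xi_b=\xi_{b-\ell}$. Choose $p=p_i$ with $\Pr(\ell=p)\geq1/r$.

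By Perron's theorem, the only zero of $\det(I-zA)$ in the closed unit disc is a simple zero at $1$. Fix $z\neq1$ with $|z|=1$, and let $x=(I-zA)^{-1}e_i$. For $l\neq i$ we have $x_l=z(Ax)_l$. If such an entry has the largest modulus, positivity of $A$ forces all moduli to be equal. Hence $|x_i|=\|x\|$. With $\phi=x/x_i$ and $\eta=1/\|x\|$,
\begin{equation}\label{phi}
\phi=zA\phi+e_i/x_i,\qquad\phi_i=\|\phi\|=1 .
\end{equation}
We claim that
\begin{equation}\label{claim}
|1-z^p|\le90r^2\eta .
\end{equation}

Put $Z_t=z^t\phi_{\xi_t}$, so $Z_0=1$ and $|Z_t|\le1$. Since $\xi_t\neq i$ for $1\le t<b$, equation \eqref{phi} shows that $(Z_{\min(t,b)})_{t\geq1}$ is a martingale with mean $1-1/x_i$. Therefore
\[
\E|Z_b-1|^2\le2-2\re\E Z_b\le2\eta,
\]
and Doob's inequality gives $\E\max_{t\le b}|Z_t-1|^2\le8\eta$. From $Z_b=z^\ell Z_{b-\ell}$ we get $|1-z^\ell|\le|Z_b-1|+|Z_{b-\ell}-1|$. Thus $\E|1-z^\ell|^2\le18\eta$, and
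\begin{equation}\label{square}
|1-z^p|^2\le18r\eta .
\end{equation}

Write $z^p=\ee^{\ii\theta}$ with $|\theta|\le\pi$. If $|\theta|>1/(4r)$, then $|1-z^p|\geq1/(5r)$, and \eqref{square} implies \eqref{claim}. Otherwise, iterate \eqref{phi} to obtain $\|\phi-z^pA^p\phi\|\le r\eta$. Property \ref{p:polygon} then applies to the convex hull of the entries of $\phi$, with $\delta=r\eta$, and again gives \eqref{claim}.

The function $\Phi(z)=(1-z^p)\,e_j^T(I-zA)^{-1}e_i$ has degree at most $2r$ and no pole in the closed disc. By \eqref{claim}, $|\Phi|\le90r^2$ on the circle. Its coefficient of $z^{k+p}$ is $A^{k+p}(j,i)-A^k(j,i)$. So \eqref{HS} bounds the sum by $180\pi r^3<600r^3$.
\end{proof}

The next step transfers smallness from one interval to another, however distant. Its proof uses the Fej\'er kernel and Selberg's minorant of an interval; see \cite{Vaaler}.

\begin{property}[Sums of Periodic Sequences]\label{p:sample}
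Let $\psi:\Z\to\R_+$ be a finite sum of real sequences, each with a period at most $r$. If each of $I$ and $J$ consists of $2r-1$ consecutive integers, then the minimum of $\psi$ on $J$ is at most five times its average on $I$.
\end{property}

\begin{proof}
Let
\[
F_+(x)=\Big(\frac{\sin(\pi x/r)}{\pi x/r}\Big)^2,\qquad
F_-(x)=\frac{F_+(x)}{1-x^2/r^2}=\Big(1-\frac{x^2}{r^2}\Big)\prod_{k\geq2}\Big(1-\frac{x^2}{k^2r^2}\Big)^2 .
\]
Both functions are entire of exponential type $2\pi/r$ and are $O(x^{-2})$ on the real line. By the Paley--Wiener theorem and continuity, $\int F_\pm(x)\ee^{-2\pi\ii\omega x}dx=0$ for $|\omega|\geq1/r$. Poisson summation over $r\Z$ gives $\int F_\pm=r$.

The sequence $\psi$ is its mean $\bar\psi$ plus a combination of characters $k\mapsto\ee^{2\pi\ii\omega k}$ with $\operatorname{dist}(\omega,\Z)\geq1/r$. Poisson summation over $\Z$ therefore gives $\sum_kF_\pm(k)\psi(a+k)=r\bar\psi$ for every integer $a$.

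Now $F_-\le1$ on $(-r,r)$ and $F_-\le0$ elsewhere. Also $F_+\geq0$, and $F_+\geq4/\pi^2$ on $[-r/2,r/2]$, which contains at least $r$ integers. Centering $F_+$ at the middle of $J$ and $F_-$ at the middle of $I$, we obtain
\[
\frac{4r}{\pi^2}\min_J\psi\le r\bar\psi\le\sum_{k\in I}\psi(k).
\]
It remains to note that $\pi^2(2r-1)/(4r)<5$.
\end{proof}

Multiplication by $A$ cannot increase the largest entry of a vector. We now show that it cannot decrease it much either, if the vector has a bounded sequence of approximate preimages.

\begin{property}[Reverse Maximum Principle]\label{p:max}
Let $h_0,h_1,\dots$ be a bounded sequence in $\R^r$ with $\|h_k-Ah_{k+1}\|\le\epsilon$ for all $k\geq0$. Then
\[
\max h_1\le\max h_0+3.2\cdot10^7\,r^9\epsilon .
\]
\end{property}

\begin{proof}
Fix $\epsilon'>\epsilon$, and set
\[
B=600r^4,\qquad\gamma=B\epsilon',\qquad N=2r-1,\qquad T=2NB .
\]

\textbf{Step 1: a periodic approximate orbit.}
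By boundedness, there is $\tau\in(0,1)$ such that $g_k=h_{k+1}-\tau Ah_{k+2}$ satisfies $\|g_k\|\le\epsilon'$ for all $k\geq0$. Telescoping gives
\[
h_1=\sum_{i=1}^ru_i,\qquad u_i=\sum_{k\geq0}\tau^kg_k(i)A^ke_i .
\]
By Property \ref{p:var}, $\|u_i-A^{p_i}u_i\|\le600r^3\epsilon'$. For $t\in\Z$, define
\[
f(t)=\sum_{i=1}^rA^{(t\bmod p_i)}u_i ,
\]
with exponents in $\{0,\dots,p_i-1\}$. Then $f(0)=h_1$, and $f(t+1)-Af(t)$ is the sum of $u_i-A^{p_i}u_i$ over those $i$ for which $p_i$ divides $t+1$. Hence
\begin{equation}\label{orbit}
\|f(t+1)-Af(t)\|\le\gamma,\qquad\max f(t+1)\le\max f(t)+\gamma .
\end{equation}

As $f$ is periodic, its entries have a largest value $a^*=f_j(t_0)$ over all states and times. Put $\psi_l(k)=a^*-f_l(t_0-k)\geq0$ for $k\in\Z$, and $w_l(k)=A^k(j,l)$ for $k\geq0$. By \eqref{orbit}, $\|f(t_0)-A^kf(t_0-k)\|\le k\gamma$. Its $j$th entry gives
\begin{equation}\label{slack}
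\sum_lw_l(k)\psi_l(k)\le k\gamma\qquad(k\geq0).
\end{equation}

\textbf{Step 2: a progression on which some $\psi_l$ is small.}
For $k\geq0$, let
\[
\tilde w_l(k)=\min_{0\le s<N}w_l(k+sp_l),\qquad\Psi_l(k)=\frac1N\sum_{s=0}^{N-1}\psi_l(k+sp_l).
\]
We have $w_l(k)-\tilde w_l(k)\le\sum_{s=0}^{N-1}|w_l(k+(s+1)p_l)-w_l(k+sp_l)|$. Summing over $k$ and $l$, and using Property \ref{p:var} and $\sum_lw_l(k)=1$, we get
\[
\sum_{k=0}^{T-1}\sum_l\tilde w_l(k)\geq T-NB=T/2 .
\]
On the other hand, $Nr\le T$, so nonnegativity and \eqref{slack} give
\[
\sum_{k=0}^{T-1}\sum_l\tilde w_l(k)\Psi_l(k)\le\sum_{k=0}^{2T-1}\sum_lw_l(k)\psi_l(k)\le2T^2\gamma .
\]
Thus $\Psi_l(k)\le4T\gamma$ for some $l$ and $k$, which we now fix.

\textbf{Step 3: return to time one.}
The sequence $s\mapsto\psi_l(k+sp_l)$ is nonnegative on $\Z$ and is a sum of sequences with periods at most $r$. There are $N$ consecutive integers $s$ for which $t=t_0-k-sp_l$ lies in $[1,Np_l]$. By Property \ref{p:sample}, one of these times satisfies $f_l(t)\geq a^*-20T\gamma$. Since $1\le t\le T$, \eqref{orbit} yields $\max f(1)\geq a^*-21T\gamma$.

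Finally, $\|f(1)-h_0\|\le\|f(1)-Ah_1\|+\epsilon\le\gamma+\epsilon\le T\gamma$. Therefore
\[
\max h_1\le a^*\le\max h_0+22T\gamma\le\max h_0+88\cdot600^2\,r^9\epsilon' .
\]
Let $\epsilon'$ decrease to $\epsilon$.
\end{proof}

\section{Co-Separability in the Presence of Noise}

We first consider stochastic factors. This normalization does not restrict the co-separable model. Indeed, let $M$ have a CoS decomposition and no zero row or column, and put $u=M\one$, $v=M^T\one$. Then $u=P_1u(\K_1)$ and $v=P_2^Tv(\K_2)$. So the rescaled factors of $\diag(u)^{-1}M\diag(v)^{-1}$ are stochastic.

From now on $C=4\cdot10^7$. We have not tried to reduce this constant.

\begin{property}[Stable Characterization]\label{p:stable}
Let $M\in\R^{m\times n}$ be arbitrary, and let $S=M(\K_1,\K_2)$ be any $r_1\times r_2$ submatrix. Suppose that $\|M-P_1SP_2\|\le\epsilon$ for a stochastic pair $(P_1,P_2)$. Then there is a stochastic pair $(\hat P_1,\hat P_2)$ satisfying \eqref{id} such that
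\begin{gather*}
\|M-\hat P_1M(\K_1,:)\|\le Cr_1^9\epsilon,\qquad\|M-M(:,\K_2)\hat P_2\|\le Cr_2^9\epsilon,\\
\|M-\hat P_1S\hat P_2\|\le C(r_1^9+r_2^9)\epsilon .
\end{gather*}
\end{property}

\begin{proof}
Let $R=M(\K_1,:)$ and $A=P_1(\K_1,:)$. Let $Y\in\R^{n\times n}$ have $Y(\K_2,:)=P_2$ and zero rows elsewhere. Then $A$ is row-stochastic, $Y$ is column-stochastic, and $SP_2=RY$. In particular, $\|R-ARY\|\le\epsilon$.

Take $y\in\R^n$ with $\|y\|_1\le1$ and put $h_k=RY^ky$. Since $\|Y^ky\|_1\le1$, this sequence is bounded and $\|h_k-Ah_{k+1}\|\le\epsilon$. Also $\|My-P_1h_1\|\le\epsilon$. By Property \ref{p:max},
\[
\max(My)\le\max h_1+\epsilon\le\max(Ry)+Cr_1^9\epsilon .
\]
By duality, the $\ell_\infty$ distance from $M(i,:)$ to the convex hull of the rows of $R$ is the maximum of $M(i,:)y-\max(Ry)$ over $\|y\|_1\le1$. It is thus at most $Cr_1^9\epsilon$. Let $\hat P_1(i,:)$ hold the weights of a nearest point, taking the corresponding unit vector when $i\in\K_1$. The same argument for $M^T$ gives $\hat P_2$. The last bound follows from
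\[
M-\hat P_1S\hat P_2=(M-\hat P_1R)+\hat P_1(R-S\hat P_2).\qedhere
\]
\end{proof}

\begin{remark}
Let $\epsilon(\K_1,\K_2)$ be the least error over all stochastic pairs, which is the value of a bilinear problem. Let $\epsilon_1(\K_1)$ and $\epsilon_2(\K_2)$ be the least one-sided errors, which are values of linear programs. With $r=\max\{r_1,r_2\}$, we have shown
\[
\epsilon(\K_1,\K_2)\le\epsilon_1(\K_1)+\epsilon_2(\K_2)\le2Cr^9\,\epsilon(\K_1,\K_2).
\]
So selecting rows and columns independently, each within a factor $\beta$ of its own optimum, solves the coupled problem within a factor $2C\beta r^9$ on every input.
\end{remark}

For positive data, the factors need not be normalized. The price is the scale-invariant quantity
\[
\Gamma=\max_{i,j,k,l}\frac{M(i,j)M(k,l)}{M(i,l)M(k,j)} .
\]

\begin{property}[Unnormalized Factors]\label{p:pos}
Let $M$ be positive, $S=M(\K_1,\K_2)$ and $P_1,P_2\geq0$. If $\ee^{-\epsilon}M\le P_1SP_2\le\ee^{\epsilon}M$, there are $\hat P_1,\hat P_2\geq0$ satisfying \eqref{id} such that, entrywise,
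\[
|M-\hat P_1S\hat P_2|\le C(r_1^9+r_2^9)\,\Gamma^2(\ee^{4\epsilon}-1)\,M .
\]
\end{property}

\begin{proof}
Pad $P_1,P_2$ with zeros to square matrices $X,Y$ with $XMY=P_1SP_2$. By the Perron--Frobenius theorem, there are nonzero $w,y\geq0$ and $\lambda,\mu\geq0$ with $w^TX=\lambda w^T$ and $Yy=\mu y$. Put $u=My>0$, $v=M^Tw>0$ and $s=w^TMy>0$. Multiply the hypothesis by $y$, by $w^T$, and by both. This shows that $\mu Xu$, $\lambda v^TY$ and $\lambda\mu$ are within a factor $\ee^{\epsilon}$ of $u$, $v^T$ and $1$, respectively.

With $D_u=\diag(u)$ and $D_v=\diag(v)$, define
\[
M'=sD_u^{-1}MD_v^{-1},\qquad X'=\mu D_u^{-1}XD_u,\qquad Y'=\lambda D_vYD_v^{-1}.
\]
Then
\[
M'(i,j)=\frac{\sum_{k,l}w_ky_lM(i,j)M(k,l)}{\sum_{k,l}w_ky_lM(i,l)M(k,j)}\in[\Gamma^{-1},\Gamma].
\]
The product $X'M'Y'$ is within a factor $\ee^{2\epsilon}$ of $M'$. The row sums of $X'$ and the column sums of $Y'$ are within a factor $\ee^{\epsilon}$ of one. Dividing by these sums gives a stochastic pair for $M'$, on the same index sets, with error at most $(\ee^{4\epsilon}-1)\Gamma$. Apply Property \ref{p:stable} to $M'$ and use $1\le\Gamma M'(i,j)$ to make the bound relative. Undoing the scaling preserves both relative errors and \eqref{id}.
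\end{proof}

\subsection{Uniqueness under Noise}

Let $M^*=P_1^*S^*P_2^*$ be a CoS decomposition with stochastic factors, entries of $M^*$ in $[0,1]$, and index sets $\K_1^*,\K_2^*$ of sizes $r_1,r_2$. Put $r=\max\{r_1,r_2\}$. We observe $M$ with $\|M-M^*\|\le\epsilon$. Consider any index sets of sizes $r_1,r_2$ and any stochastic pair such that
\begin{equation}\label{fit}
\|M-P_1M(\K_1,\K_2)P_2\|\le2\epsilon .
\end{equation}
The true sets and factors satisfy \eqref{fit}, and hence so does every minimizer of the left side.

\begin{property}[Stable Uniqueness]\label{p:robust}
Define $\delta$ in either of the following ways.
\begin{enumerate}
\item[(i)] If every row of $S^*$ is at $\ell_\infty$ distance at least $\alpha>0$ from the convex hull of the other rows, and likewise for columns, let $\delta=4Cr^9\epsilon/\alpha$.
\item[(ii)] If $S^*$ is square and invertible, let $\delta=4\kappa\epsilon$, where $\kappa=\sum_{i,j}|(S^*)^{-1}(i,j)|$.
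\end{enumerate}
If $\delta<1/2$ and \eqref{fit} holds, then $\K_1$ and $\K_2$ can be ordered so that
\begin{gather*}
\|M(\K_1,:)-M^*(\K_1^*,:)\|\le\delta+\epsilon,\qquad\|M(:,\K_2)-M^*(:,\K_2^*)\|\le\delta+\epsilon,\\
\|M(\K_1,\K_2)-S^*\|\le2\delta+\epsilon .
\end{gather*}
\end{property}

\begin{proof}
Let $F=P_1^*(\K_1,:)$ and $G=P_2^*(:,\K_2)$. Then $M^*(\K_1,:)=FM^*(\K_1^*,:)$ and $M^*(\K_1,\K_2)=FS^*G$. By \eqref{fit},
\begin{equation}\label{clean}
\|M^*-P_1M^*(\K_1,\K_2)P_2\|\le4\epsilon .
\end{equation}
It suffices to show that every column of $F$ has an entry at least $1-\delta$. Since $\delta<1/2$, these entries lie in distinct rows, and we can order $\K_1$ to put them on the diagonal. The same applies to $G^T$. The three bounds follow because the entries of $M^*$ lie in $[0,1]$.

\textbf{Case (i).} Apply Property \ref{p:stable} to \eqref{clean} and restrict the first bound to $\K_1^*\times\K_2^*$. For each $l$ we obtain a probability row vector $\nu$ with $\|S^*(l,:)-\nu FS^*\|\le\alpha\delta$. As in \cite{AGKM}, the left side is at least $(1-(\nu F)_l)\alpha$ by the definition of $\alpha$. Hence $(\nu F)_l\geq1-\delta$.

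\textbf{Case (ii).} Restricting \eqref{clean} to $\K_1^*\times\K_2^*$ gives
\[
P_1(\K_1^*,:)\,FS^*G\,P_2(:,\K_2^*)=(I-H)S^*,\qquad\|HS^*\|\le4\epsilon .
\]
Thus $|H(i,l)|\le b_l:=4\epsilon\sum_k|(S^*)^{-1}(k,l)|$, and $\sum_lb_l=\delta$. So $H$ has spectral radius at most $\delta$ and $|\tr H^k|\le\delta^k$. Therefore
\[
\det(I-H)=\exp\Big(-\sum_{k\geq1}\frac{\tr H^k}{k}\Big)\geq1-\delta .
\]
Stochastic matrices have determinants of modulus at most one, so $|\det F|\geq1-\delta$.

Let $\beta$ be the largest entry in column $l$ of $F$, and divide this column by $\beta$. Every row then lies in the convex hull of the vectors $0$, $e_l$, $e_k$ and $e_k+e_l$, with $k\neq l$. A matrix whose rows are among these vectors has determinant $0$ or $\pm1$, because after negating column $l$ each row has at most one $1$ and at most one $-1$. Multilinearity gives $|\det F|\le\beta$. Hence $\beta\geq1-\delta$.
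\end{proof}

The loss must grow with $r$, even for a very simple core.

\begin{example}\label{ex:lower}
Let $r\geq2$, $0<\epsilon\le1/(200r)$ and $c_i=\frac12-(i-1)\epsilon$ for $1\le i\le r$. Index rows and columns from $0$, and put
\[
S^*=\tfrac12\one\one^T+\diag(0,c_1,\dots,c_{r-1}).
\]
Form $M$ by appending the row $\frac12\one^T+c_re_1^T$, which is a convex combination of rows $0$ and $1$. Thus $M=P_1^*S^*$ is co-$(r,r)$-separable with stochastic factors.

Select all columns, and all rows except row $1$. Up to permutations, the selected submatrix is $\frac12\one\one^T+\diag(0,c_2,\dots,c_r)$, which is within $\epsilon$ of $S^*$. So some stochastic pair has error at most $\epsilon$. But in column $1$, every selected row is smaller than row $1$ by at least $(r-1)\epsilon$. Hence every stochastic pair satisfying \eqref{id} on these index sets has error at least $(r-1)\epsilon$.

Direct inversion gives $\kappa=2+4\sum_{i<r}1/c_i\le16r$. So the bound for the rows in Property \ref{p:robust}(ii) is attained up to an absolute constant.
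\end{example}

\section{Conclusion}

For exact data without a critical zero block, the identity constraints of CoS-NMF are redundant. They change neither the admissible cores nor, up to permutation and scaling, the minimal decompositions. For noisy data and stochastic factors, they cost a factor that depends only on the size of the core. Consequently, every good fit of a nearly co-separable matrix with a well-separated core recovers that core.

The worst-case factor lies between $r-1$ and $O(r^9)$, and we have not determined its order. It also remains open whether the dependence on $\Gamma$ in Property \ref{p:pos} can be removed.

\end{document}
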